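# Efficiency Bounds for Hellinger Differential Privacy in Models with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellinger differential privacy (HDP) was introduced together with estimators that are asymptotically efficient when the number $m$ of parameters is fixed. We study how much efficiency can survive when $m$ grows with the sample size $n$. Efficiency is measured by the average fraction of Fisher information that a release retains. We bound it for every $h$-HDP mechanism and every regular model, with no tail condition on the score. For $h$ bounded away from $2$, efficiency can tend to one only if $m=o(nh)$. If $m/n\to\infty$, the largest efficiency is $(1+o(1))h/2$ in every regular model, and publishing a random subsample attains it. For the uniform multinomial law with $h\to0$ and $m\to\infty$, we find the asymptotic optimum for all $n$ and attain it with a Poisson mechanism. For a normal mean with $\log n\ll m\ll n$ and fixed $h$, Gaussian calibration gives the asymptotically smallest excess minimax risk if and only if $h\le 2-2/e$. A companion inequality for $(\epsilon,\delta)$-differential privacy holds for every $\delta$.

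## 1 Introduction

Many sensitive databases record more attributes than they have participants. Genetic studies are a familiar case, and there even a table of averages can reveal who took part (Homer et al., 2008; Dwork et al., 2015). Differential privacy (DP) guards against such attacks by limiting the effect of one record on the law of the output (Dwork et al., 2006). Its statistical cost grows with the number of quantities released. A relaxation of DP should therefore be assessed in models with many parameters as well as in models with few.

Deng and Vidyashankar (2025) proposed Hellinger differential privacy (HDP), which bounds by $h$ the squared Hellinger distance between the outputs at adjacent datasets. They calibrated Gaussian noise to this constraint (their Proposition 14). They also showed that a noisy minimum Hellinger distance estimator of a fixed-dimensional parameter is efficient, even when $h$ decreases at a suitable polynomial rate (their Theorem 42 and the discussion after it). The privacy of that estimator is conditional on a regularity property of the dataset. We ask how far efficiency and calibration can be improved by *any* mechanism that satisfies HDP at all datasets.

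The main results of this paper are two finite-sample inequalities that hold in every regular $m$-parameter model. Theorem 3 shows that full efficiency requires $m=o(nh)$ when $h$ stays away from $2$. Theorem 4 shows that the optimal efficiency is $(1+o(1))h/2$ when $m/n\to\infty$, uniformly over models and budgets. This value is achieved by publishing each record, unaltered, with probability $h/2$. Thus, in high dimension, no HDP mechanism is asymptotically more informative than outright disclosure of a subsample. Theorem 6 shows that, at fixed $h$, any mechanism reaching this value must allow near-certain discrimination between some adjacent datasets with probability about $h/2$.

We also solve two examples. For the uniform multinomial law with $h\to0$ and $m\to\infty$, the optimal odds of retained to lost information are asymptotic to $\frac h2(1+4n/m)$ for all $n$ (Theorem 9). For a normal mean, with $nh\to\infty$ and $h$ away from $2$, we obtain the exact minimax constants when $\log n\ll m\ll n$ and when $m\gg n$ (Theorem 11).

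The closest earlier lower bounds come from tracing arguments, in particular the score attack of Cai, Wang and Zhang (2023). Fisher information bounds were obtained by Barnes, Chen and Özgür (2020) under local privacy and by Cai, Chakraborty and Vuursteen (2024) under distributed privacy. Barber and Duchi (2014) compared minimax rates across privacy definitions. The score attack has a remainder that depends on $\delta$ and on the tails of the score, and it is usually applied with $\delta$ below $1/n$. For example, the covariance lower bound of Portella and Harvey (2024) assumes $\delta\le 1/\{3n\log(en)\}$. HDP guarantees no $\delta$ smaller than $h-h^2/4$, and efficiency requires $h\gg1/n$, so those results do not cover the relevant range. Our inequalities need neither small $\delta$ nor tail assumptions, and Corollary 13 extends the covariance bound to constant $\delta$ at constant accuracy and constant $\epsilon$.

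Wei, Bienstock and Polychroniadou (2026) proved that Gaussian noise is asymptotically optimal among *additive* mechanisms under approximate DP when $\delta$ is below a threshold. The proof of Theorem 11 shares their reduction to a random noise scale. It covers all HDP mechanisms and locates the threshold exactly.

Section 2 gives the definitions and the general inequalities. Section 3 treats particular models, Section 4 evaluates the bounds numerically, and Section 5 lists what remains open. All proofs are in Section 6.

## 2 Background, notations, and information inequalities

Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $P=P_\theta$ on a space $\mathcal X$, where $\theta\in\Theta\subset\mathbb R^m$. We call the model *regular* at $\theta$ if it is differentiable in quadratic mean there, with score $\mathbf u$ and nonsingular Fisher information $I(\theta)$. Put
$$s=I(\theta)^{-1/2}\mathbf u,\qquad s_i=s(X_i),\qquad S=\sum_{i=1}^n s_i .$$
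The general inequalities use only $\mathbf Es_i=0$ and $\mathbf Es_is_i^T=\mathbf I$. Norms are Euclidean or Frobenius unless marked otherwise.

A mechanism $M$ is a Markov kernel from $\mathcal X^n$ to a standard Borel space, and $Y$ denotes its output. This includes the full transcript of an iterative algorithm. Two datasets are adjacent if they differ in one entry.

**Definition 1.** Let $P_1,P_2$ range over the output laws at all ordered pairs of adjacent datasets. For $0<h<2$, the mechanism is *$h$-HDP* if $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le h$. It is *$(\epsilon,\delta)$-DP* if $P_1(A)\le e^\epsilon P_2(A)+\delta$ for every event $A$.

Throughout we write
$$q=h/2,\qquad c=1-q,\qquad \rho=n/m .$$
Thus $h$-HDP says that the affinity $\int\sqrt{dP_1\,dP_2}$ is at least $c$.

The law of $Y$ is differentiable in quadratic mean with score $\mathbf E[\sum_i\mathbf u(X_i)\mid Y]$ (Le Cam and Yang, 1988). Let $I_M(\theta)$ be its Fisher information.

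**Definition 2.** The *efficiency* of $M$ at $\theta$ is
$$\mathcal E(M)=\frac{\operatorname{tr}\{I(\theta)^{-1}I_M(\theta)\}}{nm}=\frac{\mathbf E\|\mathbf E[S\mid Y]\|^2}{nm}\in[0,1].$$
Its supremum over all $h$-HDP mechanisms is denoted by $\mathcal E^*$.

Equivalently, $1-\mathcal E(M)$ is the smallest relative mean squared error with which $S$ can be recovered from $Y$. Hence $\mathcal E\to1$ for any estimator that has the efficient linear expansion in mean square.

### 2.1 Information inequalities under HDP

Our first result holds for all sample sizes and dimensions.

**Theorem 3.** *In every regular model, for all $n,m\ge1$ and $0<h<2$,*
$$1-\mathcal E^*\ \ge\ \frac{(1-h/2)^2}{1+2h(\rho+\sqrt{2\rho})}\qquad\text{and}\qquad \mathcal E^*\le h\,(1+\sqrt{2\rho})^2. \tag{1}$$
*In particular, along any sequence of models with $\limsup h<2$, the convergence $\mathcal E^*\to1$ implies $m=o(nh)$.*

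The next result identifies the optimum when the parameters greatly outnumber the records.

**Theorem 4.** *In every regular model with $m\ge n$, and for all $0<h<2$,*
$$\frac h2\ \le\ \mathcal E^*\ \le\ \frac h2\Bigl(1+6\sqrt{\rho\log(e/\rho)}\Bigr)^2. \tag{2}$$
*The lower bound is attained by publishing each record independently with probability $h/2$.*

**Remark 5.**

1. The relative error in (2) depends only on $n/m$. The score may be arbitrarily heavy-tailed, and $h$ may vary with $n$.
2. Projecting $s$ onto a subspace gives another standardized score. Hence the $k$th largest eigenvalue of $I(\theta)^{-1}I_M(\theta)/n$ obeys both upper bounds with $k$ in place of $m$.
3. For $n=1$, Ordentlich and Polyanskiy (2022) showed that the contraction coefficient of a channel with squared Hellinger diameter $h$ lies between $h/2$ and $h-h^2/4$. That coefficient concerns the best single direction. By Theorem 4, the average over many directions cannot asymptotically exceed the lower endpoint.

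### 2.2 Operational interpretation

One may ask whether the value $h/2$ can be reached without anything resembling disclosure. The following inequality rules this out.

**Theorem 6.** *In every regular model, for all $\epsilon\ge0$ and $0\le\delta\le1$, every $(\epsilon,\delta)$-DP mechanism satisfies*
$$\sqrt{\mathcal E(M)}\ \le\ \sqrt\delta+\sqrt\rho\,\bigl(e^\epsilon-1+2\sqrt\delta\bigr). \tag{3}$$

**Remark 7.** Let $m/n\to\infty$ with the privacy parameters fixed.

1. The optimal efficiency under $(\epsilon,\delta)$-DP tends to $\delta$, since subsampling at rate $\delta$ is $(0,\delta)$-DP.
2. Suppose $\mathcal E(M)\to h/2$. By (3), for every fixed $\epsilon$, however large, there are adjacent datasets and an event $A$ with $P_1(A)\ge e^\epsilon P_2(A)+h/2-o(1)$.
3. Power divergence privacy with $\lambda>0$ or $\lambda<-1$ implies $(\epsilon,\delta)$-DP for every $\delta>0$ and some finite $\epsilon$ (Deng and Vidyashankar, 2025, Remark 5). Under those notions the efficiency tends to zero in every regular model.

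## 3 Optimal private estimation

In this section we examine the sharpness of the inequalities and convert them into minimax bounds.

### 3.1 The multinomial model

Consider the full multinomial model on $m+1\ge3$ cells, at the uniform law. Let $N_j$ be the count in cell $j$.

**Definition 8** (Squared-count Poisson mechanism). Put $t=\log(1/c)$. Given the data, release independent variables
$$Y_j\sim\operatorname{Poisson}\Bigl(t\Bigl(N_j+\frac n{m-1}\Bigr)^2\Bigr),\qquad j=1,\dots,m+1 .$$

**Theorem 9.** *For all $n\ge1$, $m\ge2$ and $0<h<2$, this mechanism is $h$-HDP. Its efficiency at the uniform law satisfies*
$$\frac{\mathcal E}{1-\mathcal E}\ \ge\ \frac h2\Bigl(1+\frac{4(n-1)m}{(m+1)^2}\Bigr). \tag{4}$$
*If $h\to0$ and $m\to\infty$, with $n$ arbitrary, then at the uniform law*
$$\frac{\mathcal E^*}{1-\mathcal E^*}=(1+o(1))\,\frac h2\,(1+4\rho), \tag{5}$$
*so the mechanism is asymptotically optimal.*

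**Remark 10.** Let $h\to0$ and $m\to\infty$.

1. Subsampling gives odds asymptotic to $h/2$. Linear decoding of a histogram with Gaussian noise gives odds asymptotic to $2h\rho$. The Poisson mechanism obtains the *sum* of these from a single budget.
2. Theorem 3 bounds the odds in any model by $h(1+\sqrt{2\rho})^2/c^2$. By (5), this is asymptotically sharp when $\rho\to\infty$. Since $2(1+\sqrt{2\rho})^2\le3(1+4\rho)$, it is within a factor $3+o(1)$ of the best model-free bound for every $\rho$.

### 3.2 The normal mean

Let $P_\theta=N(\theta,\mathbf I)$. Let $R$ be the infimum of $\sup_{\theta\in\mathbb R^m}\mathbf E_\theta\|\hat\theta-\theta\|^2$ over all $h$-HDP estimators. Without privacy the minimax risk is $m/n$. Define
$$V(h)=\begin{cases}\dfrac1{2\log(1/c)}, & h\le 2-2/e,\\[2mm] \dfrac{ec}2, & h> 2-2/e .\end{cases}$$

**Theorem 11.** *Suppose that $nh\to\infty$ and $\limsup h<2$.*

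1. *If $m/\log n\to\infty$ and $m/n\to0$, then*
$$R=\frac mn+(1+o(1))\,V(h)\,\frac{m^2}{n^2}.$$
2. *If $m/n\to\infty$, then $R=(1+o(1))\,2m/(nh)$.*

**Remark 12.** After clipping, the sum of the records has sensitivity $\Delta\sim2\sqrt m$. The calibration $\sigma^2=\Delta^2/\{8\log(1/c)\}$ of Deng and Vidyashankar then gives the first branch of $V$. In the regime of part 1, no mechanism improves this constant when $h\le2-2/e\approx1.264$. For every larger fixed $h$ it can be improved, because $ec\log(1/c)<1$. The improved estimator omits the noise altogether with probability about $1-ec$.

### 3.3 The normal covariance matrix

Theorem 6 also has consequences for ordinary approximate DP.

**Corollary 13.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\epsilon\le1$, $0<\alpha\le c_1\sqrt d$ and $\delta\le\min\{\epsilon^2,\epsilon/\alpha\}$. Suppose that an $(\epsilon,\delta)$-DP estimator based on $n$ draws from $N_d(0,\Sigma)$ satisfies $\mathbf E\|\hat\Sigma-\Sigma\|^2\le\alpha^2$ whenever $\frac12\mathbf I\preceq\Sigma\preceq\frac32\mathbf I$. Then $n\ge c_1d^2/(\alpha\epsilon)$.*

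Portella and Harvey (2024) obtained this rate for $\delta\le1/\{3n\log(en)\}$. A restriction of the form $\delta=O(\epsilon/\alpha)$ is necessary, since subsampling needs only $O(d^2/(\alpha^2\delta))$ records.

## 4 Numerical illustration

The table evaluates our bounds on efficiency at $n=1000$ and $h=0.2$, one of the settings used by Deng and Vidyashankar. The entries come from the formulas, rounded outward, and involve no simulation.

| $m$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|---|
| Upper bound in every regular model, from (1) and (2) | 0.89 | 0.59 | 0.34 | 0.21 | 0.12 |
| Attainable at the uniform multinomial, from (2) and (4) | 0.80 | 0.33 | 0.12 | 0.10 | 0.10 |

## 5 Extensions and concluding remarks

For budgets bounded away from $2$, we have shown that $m=o(nh)$ is necessary for full efficiency in every regular model. We have shown it to be sufficient only for the uniform multinomial and for the normal mean with $m\gg\log n$. The results do not address guarantees that hold only at selected datasets.

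Two constants remain undetermined when $m$ and $n$ are of the same order. The first is the minimax constant for the normal mean. The second is the best model-free bound as $h\to0$: we do not know whether any model exceeds the multinomial value in (5).

## 6 Proofs

### 6.1 Preliminary lemmas

In proving upper bounds on $\mathcal E$ we may assume that $Y$ takes finitely many values. Indeed, let $Y^{(r)}$ be the cell containing $\mathbf E[S\mid Y]$ in a refining sequence of finite partitions that generates the Borel sets of $\mathbb R^m$. Each $Y^{(r)}$ inherits the privacy guarantee by post-processing, and $\mathbf E[S\mid Y^{(r)}]\to\mathbf E[S\mid Y]$ in $L_2$.

Let $p(y\mid X)$ be the output probabilities, and let $\phi=(\sqrt{p(y\mid X)})_y$, a unit vector. Write $\phi_i^x$ for this vector when $X_i$ is replaced by $x$, and $\mathbf E_i$ for integration over $X_i$ alone. HDP says that $\|\phi_i^x-\phi_i^{x'}\|^2\le2q$, or equivalently $1-\langle\phi_i^x,\phi_i^{x'}\rangle\le q$. A variance is half the mean squared distance between independent copies. Therefore, for every probability measure $\nu$ on $\mathcal X$ and $\bar\phi=\int\phi_i^x\,d\nu(x)$,
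$$\sup_x\|\phi_i^x-\bar\phi\|^2\le2q,\qquad\int\|\phi_i^x-\bar\phi\|^2\,d\nu(x)\le q. \tag{6}$$

Write $a\otimes v=av^T$. The coordinates of $s$ are orthonormal in $L_2(P)$, so Bessel's inequality gives, for scalar or vector-valued $g$,
$$\Bigl\|\int s\otimes g\,dP\Bigr\|^2\le\int\|g\|^2\,dP. \tag{7}$$

Call a random matrix $B=B(X)$ with columns $B_y\in\mathbb R^m$ *admissible* if $\mathbf E[\phi_yB_y]=\mathbf E[\phi_y^2S]$ for every $y$. The matrix $S\otimes\phi$ is admissible, and we seek others of smaller norm. This is a classical analogue of the minimization over purifications in quantum estimation (Fujiwara and Imai, 2008).

**Lemma 6.1.**

*(a) If $B$ is admissible, then $nm\,\mathcal E\le\mathbf E\|B\|^2$.*

*(b) If moreover $\mathbf E\|B\|^2\le nmb$ with $b\ge q$, and $\mathbf E\langle S\otimes\phi,B\rangle\le nmq$, then*
$$1-\mathcal E\ge\frac{c^2}{1-2q+b},\qquad\text{and hence}\qquad\frac{\mathcal E}{1-\mathcal E}\le\frac b{c^2}.$$

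*(c) Let $\kappa_i(x,x')\in\mathbb R^m$ be integrable and antisymmetric, with $\int\kappa_i(x,x')\,dP(x')=s(x)$. It may depend on the records other than $X_i$. Then the following matrix is admissible:*
$$B=\sum_i\int\kappa_i(X_i,x')\otimes(\phi-\phi_i^{x'})\,dP(x').$$

*Proof.* (a) Summing over outputs of positive probability and using Cauchy–Schwarz,
$$nm\,\mathcal E=\sum_y\frac{\|\mathbf E[\phi_y^2S]\|^2}{\mathbf E\phi_y^2}=\sum_y\frac{\|\mathbf E[\phi_yB_y]\|^2}{\mathbf E\phi_y^2}\le\sum_y\mathbf E\|B_y\|^2 .$$

(b) For $t\in[0,1]$, the matrix $(1-t)S\otimes\phi+tB$ is admissible, and $\mathbf E\|S\otimes\phi\|^2=nm$. By (a),
$$\mathcal E\le(1-t)^2+2t(1-t)q+t^2b=1-2tc+t^2(1-2q+b).$$
Take $t=c/(1-2q+b)$, which is at most $1$ because $b\ge q$.

(c) Antisymmetry gives $\iint\kappa_i(x,x')(\phi_i^x)_y(\phi_i^{x'})_y\,dP(x)\,dP(x')=0$. Hence the $i$th summand contributes $\mathbf E[\phi_y^2s_i]$ to $\mathbf E[\phi_yB_y]$. ∎

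The next lemma takes the place of tail assumptions. Its proof adapts the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors.

**Lemma 6.2.** *For every $z>0$ there are functions $d_1,\dots,d_n$ of $X$ with*
$$d_i\ge n+z+\|s_i\|^2,\qquad \mathbf Ed_i\le n+z+m+nm/z,$$
*such that $\|\sum_is_i\otimes v_i\|^2\le\sum_id_i\|v_i\|^2$ for all vectors $v_1,\dots,v_n$.*

*Proof.* Set $C_0=z\mathbf I$ and, recursively,
$$G_i=(C_{i-1}+\mathbf I)^{-1},\qquad \ell_i=s_i^TG_is_i,\qquad C_i=C_{i-1}+\mathbf I-\frac{s_is_i^T}{1+\ell_i}.$$
The Sherman–Morrison formula gives $C_i^{-1}=G_i+G_is_is_i^TG_i$, so every $C_i$ is positive definite. Since $G_i$ does not depend on $X_i$,
$$\mathbf E_i\operatorname{tr}C_i^{-1}=\operatorname{tr}(G_i+G_i^2)\le\operatorname{tr}C_{i-1}^{-1},$$
where we used $(x+1)^{-1}+(x+1)^{-2}\le x^{-1}$ for $x>0$. It follows that $\mathbf E\ell_i=\mathbf E\operatorname{tr}G_i\le m/z$. Also $C_{i-1}+\mathbf I\preceq(n+z)\mathbf I$, so $\ell_i\ge\|s_i\|^2/(n+z)$.

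Thus $d_i=(n+z)(1+\ell_i)$ satisfies the first two claims. Positivity of $C_n$ means that $\sum_is_is_i^T/d_i\preceq\mathbf I$. The matrix with columns $s_i/\sqrt{d_i}$ therefore has operator norm at most one. Multiplying it by the matrix with rows $\sqrt{d_i}\,v_i^T$ proves the last claim. ∎

### 6.2 Proof of Theorem 3

Take $\kappa_i(x,x')=s(x)-s(x')$ in Lemma 6.1(c). With $v_i=\phi-\mathbf E_i\phi$, this gives
$$B=U+\sum_i\mathbf E_i[s_i\otimes v_i],\qquad U=\sum_is_i\otimes v_i .$$
By (6) and (7), $\|\mathbf E_i[s_i\otimes v_i]\|\le\sqrt q$. In Lemma 6.2, split $d_i$ into the constant $n+z$ and a nonnegative remainder. Apply $\mathbf E\|v_i\|^2\le q$ to the first part and $\|v_i\|^2\le2q$ to the second. For $z=\sqrt{2nm}$ we obtain
$$\mathbf E\|U\|^2\le nq\{n+z+2(m+nm/z)\}=nq(\sqrt n+\sqrt{2m})^2 .$$
By Minkowski's inequality, $\mathbf E\|B\|^2\le nmb$ with $b=h(1+\sqrt{2\rho})^2$. Lemma 6.1(a) now gives the second bound in (1).

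Let $X_i'$ be an independent copy of $X_i$, and put $s_i'=s(X_i')$ and $D_i=1-\langle\phi,\phi_i^{X_i'}\rangle\in[0,q]$. Exchanging $X_i$ and $X_i'$ preserves $D_i$, so
$$\mathbf E\langle S\otimes\phi,B\rangle=\sum_i\mathbf E[\langle S,s_i-s_i'\rangle D_i]=\frac12\sum_i\mathbf E[\|s_i-s_i'\|^2D_i]\le nmq .$$
Since $b-2q=2h(\rho+\sqrt{2\rho})$, Lemma 6.1(b) gives the first bound. The last assertion follows from $h\sqrt{2\rho}\le2\sqrt{h\rho}$. ∎

### 6.3 Proof of Theorem 4

Publish each record with its index independently with probability $q$. Adjacent output laws then have affinity $1-q$. The conditional mean of $S$ is the sum of the published scores, so $\mathcal E=q$.

We turn to the upper bound. The preceding proof loses a factor of two because $\|v_i\|$ may be largest where $\|s_i\|$ is largest. To avoid this, we compare each record with records of smaller score norm.

*Construction.* Attach to each record an independent uniform variable $\omega$ on $[0,1]$, which the mechanism ignores. We keep the notation $x,P$ for the enlarged record and its law. Define
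$$d\nu=\frac{\|s\|^2}m\,dP,\qquad F(x)=\nu\{\|s\|<\|s(x)\|\}+\omega\,\nu\{\|s\|=\|s(x)\|\}.$$
Then $\nu$ is a probability measure under which $F$ is uniform on $[0,1]$. Moreover, $F(x')<F(x)$ implies $\|s(x')\|\le\|s(x)\|$. Put
$$w(x,x')=\begin{cases}\dfrac{\|s(x')\|^2}{mF(x)}\,\mathbf 1\{F(x')<F(x)\},&F(x)\ge\rho,\\[2mm]1,&F(x)<\rho .\end{cases}$$
Each $w(x,\cdot)$ is a probability density with respect to $P$. On the set $F(x')<F(x)$ we have $\|s(x')\|^4\le\|s(x')\|^2\|s(x)\|^2$. Therefore
$$\iint w^2\,dP\,dP\le1+\iint_{F(x)\ge\rho}\frac{\mathbf 1\{F(x')<F(x)\}}{F(x)^2}\,d\nu(x')\,d\nu(x)=\log(e/\rho)=:L. \tag{8}$$

Let $r(x)=\int s(x')w(x',x)\,dP(x')$. Fubini's theorem gives $\int r\,dP=0$, while (7) and (8) give $\int\|r\|^2dP\le L$. The function
$$\kappa_i(x,x')=s(x)w(x,x')-s(x')w(x',x)+r(x)-r(x')$$
satisfies the conditions of Lemma 6.1(c). The resulting matrix is $B=U+\sum_i(A_i+A_i')$, where
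$$U=\sum_is_i\otimes v_i(X_i),\qquad v_i(x)=\phi_i^x-\int w(x,x')\phi_i^{x'}\,dP(x'),$$
$$A_i=-\int w(x',X_i)\,s(x')\otimes(\phi-\phi_i^{x'})\,dP(x'),$$
$$A_i'=\int\{r(X_i)-r(x')\}\otimes(\phi-\phi_i^{x'})\,dP(x').$$
By (7) and (8), $\mathbf E\|A_i\|^2\le2qL$. By Jensen's inequality, $\mathbf E\|A_i'\|^2\le4qL$.

*The main term.* Fix the records other than $X_i$. Let $g(t)$ be the conditional mean of $\phi_i^x$ under $\nu$ given $F(x)=t$, and let $\bar g(t)=t^{-1}\int_0^tg$. When $F(x)\ge\rho$, we have $v_i(x)=\phi_i^x-\bar g(F(x))$. The derivative of $t\|\bar g(t)\|^2$ is $2\langle g,\bar g\rangle-\|\bar g\|^2$ almost everywhere. Expanding the square and using (6) therefore gives
$$\int\|\phi_i^x-\bar g(F(x))\|^2\,d\nu(x)=\int\|\phi_i^x\|^2\,d\nu(x)-\|\bar g(1)\|^2\le q .$$
This equality is the variance identity of Efron and Johnstone (1990). The set $\{F<\rho\}$ has $\nu$-measure $\rho$, and $\|v_i\|^2\le2q$ everywhere. Hence
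$$\mathbf E_i\bigl[\|s_i\|^2\|v_i(X_i)\|^2\bigr]=m\int\|v_i\|^2\,d\nu\le mq(1+2\rho).$$
Now split $d_i$ in Lemma 6.2 into $\|s_i\|^2$ and a nonnegative remainder. For $z=\sqrt{nm}$,
$$\mathbf E\|U\|^2\le n\{mq(1+2\rho)+2q(n+2\sqrt{nm})\}=nmq(1+2\sqrt\rho)^2 .$$
Lemma 6.1(a), Minkowski's inequality and $L\ge1$ yield
$$\sqrt{\mathcal E/q}\le1+2\sqrt\rho+(2+\sqrt2)\sqrt{\rho L}\le1+6\sqrt{\rho L}.\qquad∎$$

### 6.4 Proof of Theorem 6

Write $T_y=\mathbf E[S\mid Y=y]$ and $\tau^2=\mathbf E\|T_Y\|^2=nm\,\mathcal E$. Abbreviate $p=p(y\mid X)$ and $\bar p_i=\mathbf E_ip$. Averaging the DP inequalities over the replacement record gives
$$\sum_y(p-e^\epsilon\bar p_i)_+\le\delta,\qquad\sum_y(\bar p_i-e^\epsilon p)_+\le\delta .$$
Decompose $p=\bar p_i+\bar p_ia_i+pw_i$, where
$$a_i=\min\{p/\bar p_i,e^\epsilon\}-1,\qquad w_i=(1-e^\epsilon\bar p_i/p)_+ ,$$
and each is set to zero where its denominator vanishes.

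We have $|a_i|\le e^\epsilon-1+b_i$ with $b_i=(e^{-\epsilon}-p/\bar p_i)_+\in[0,1]$. Since $\sum_y\bar p_ib_i^2\le\sum_y\bar p_ib_i\le\delta$,
$$\Bigl(\sum_y\bar p_ia_i^2\Bigr)^{1/2}\le e^\epsilon-1+\sqrt\delta .$$
Similarly, $0\le w_i\le1$ gives $\sum_ypw_i^2\le\delta$.

Insert the decomposition into $\tau^2=\sum_i\mathbf E\sum_yp\,\langle T_y,s_i\rangle$. The terms with $\bar p_i$ alone vanish, because $\bar p_i$ is independent of $s_i$. The same independence gives $\mathbf E\sum_y\bar p_i\langle T_y,s_i\rangle^2=\tau^2$. By Cauchy–Schwarz, the terms with $a_i$ contribute at most $n\tau(e^\epsilon-1+\sqrt\delta)$. By Lemma 6.2 with $z=\sqrt{nm}$, the remaining terms contribute
$$\mathbf E\Bigl\langle T_Y,\sum_iw_is_i\Bigr\rangle\le\tau\Bigl(\sum_i\mathbf E[d_iw_i^2]\Bigr)^{1/2}\le\tau\sqrt{n\delta}\,(\sqrt n+\sqrt m),$$
where $w_i$ is evaluated at $y=Y$. If $\tau>0$, dividing by $\tau\sqrt{nm}$ proves (3). ∎

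### 6.5 Proof of Theorem 9

Put $k=m+1$, and let $\Pi$ be the projection of $\mathbb R^k$ onto the vectors with zero sum. In this $m$-dimensional space the standardized score is $s(j)=\sqrt k\,\Pi e_j$.

*Privacy.* Poisson laws with means $a,a'$ have affinity $\exp\{-(\sqrt a-\sqrt{a'})^2/2\}$. Replacing a record changes two counts by one each, so the affinity is $e^{-t}=c$.

*Proof of (4).* Let $\sigma^2=\operatorname{Var}N_1=nm/k^2$. The efficiency is the average over $j$ of $\operatorname{Var}(\mathbf E[N_j\mid Y])/\sigma^2$. By symmetry it is at least the squared correlation of $N_1$ and $Y_1$.

Put $z_i=\mathbf 1\{X_i=1\}-1/k$, $Z=\sum_iz_i$, $\beta=1-2/k$ and $a=2\sigma^2/\beta$. Then $N_1+n/(m-1)=Z+a$. Since $z_i^2=\sigma^2/n+\beta z_i$,
$$(Z+a)^2=a^2+\sigma^2+(2a+\beta)Z+Q,\qquad Q=2\sum_{i<l}z_iz_l .$$
Here $Q$ is centered, uncorrelated with $Z$, and has variance at most $2\sigma^4$. Let
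$$A=4\sigma^2+\beta^2=1+4(n-1)m/k^2,$$
so that $2a+\beta=A/\beta$ and $a^2+\sigma^2=\sigma^2A/\beta^2$. Comparing the variance of $Y_1$ explained linearly by $Z$ with the residual variance gives
$$\frac{\mathcal E}{1-\mathcal E}\ge\frac{t^2(2a+\beta)^2\sigma^2}{t(a^2+\sigma^2)+2t^2\sigma^4}=\frac{tA}{1+2t\sigma^2\beta^2/A}\ge\frac{tA}{1+t/2}\ge(1-e^{-t})A=qA .$$

*Proof of (5).* As $m\to\infty$, $A/(1+4\rho)\to1$ uniformly in $n$, which gives the lower bound. For the upper bound, pass to a subsequence on which $\rho$ converges in $[0,\infty]$. The limit $\infty$ is covered by Theorem 3 and the limit $0$ by Theorem 4. Suppose the limit is positive and finite. Since $q\to0$, it suffices to prove $\mathcal E\le(1+o(1))q(1+4\rho)$.

Let $\mu=n/k$, and let $N_j^i$ be the count in cell $j$ without record $i$. Define
$$w_i(j)=\frac{2N_j^i+1+2\mu}{\gamma},\qquad\gamma=1+4\mu-\frac2k .$$
This is a density with respect to $P$ that does not depend on $X_i$. Put $v_i(j)=\phi_i^j-\int w_i(x)\phi_i^x\,dP(x)$. By (6),
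$$\|v_i(j)\|^2\le2q,\qquad k^{-1}\sum_jw_i(j)\|v_i(j)\|^2\le q .$$

Take $\kappa_i(x,x')=s(x)w_i(x')-s(x')w_i(x)$ in Lemma 6.1(c). Then $B=\Pi\tilde B$, where row $j$ of $\tilde B$ is
$$\sqrt k\sum_ia_{ij}v_i(j)^T,\qquad a_{ij}=\mathbf 1\{X_i=j\}+w_i(X_i)/k .$$
With $\Omega=k^{-1}\sum_iw_i(X_i)$ we have $\sum_ia_{ij}=N_j+\Omega$. Cauchy–Schwarz gives
$$\|B\|^2\le k\sum_{i,j}(N_j+\Omega)\,a_{ij}\|v_i(j)\|^2. \tag{9}$$

The indicators $\mathbf 1\{X_i=X_l\}$, $i<l$, are pairwise independent. It follows that $\mathbf E\Omega=\mu$ and $\operatorname{Var}\Omega\le8n^2/k^3\to0$. Since $\sum_{i,j}a_{ij}=k(\mu+\Omega)$, replacing $\Omega$ by $\mu$ changes the expectation of the right side of (9) by at most
$$2qk^2\,\mathbf E[|\Omega-\mu|(\mu+\Omega)]=o(qk^2).$$
Finally,
$$\mathbf E_i[(N_j+\mu)a_{ij}]=\frac{N_j^i+1+\mu}k+\frac{N_j^i+\mu}k+\frac{w_i(j)}{k^2}=\Bigl(\gamma+\frac1k\Bigr)\frac{w_i(j)}k .$$
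Hence $\mathbf E\|B\|^2\le knq(1+4\mu)+o(qk^2)$, and Lemma 6.1(a) completes the proof. ∎

### 6.6 Proof of Theorem 11

We use the van Trees inequality (Gill and Levit, 1995) for the normal families considered here. If the prior density is $\psi^2$, with $\psi$ Lipschitz and compactly supported in the open parameter space, then every estimator based on $Y$ satisfies
$$\int\mathbf E_\theta\|\hat\theta-\theta\|^2\,\psi^2\,d\theta\ \ge\ \frac{m^2}{\int\operatorname{tr}I_M(\theta)\,\psi^2\,d\theta+4\int\|\nabla\psi\|^2\,d\theta}. \tag{10}$$
For the normal mean, $\mathcal E^*$ does not depend on $\theta$. Dilating the prior therefore gives
$$R\ge\frac m{n\,\mathcal E^*}. \tag{11}$$

*Part 2.* The lower bound follows from (11) and Theorem 4. For the upper bound, average a uniformly random subset of $\lfloor nq\rfloor$ records. A given record is omitted with probability at least $c$, so this estimator is $h$-HDP. Its risk is $m/\lfloor nq\rfloor$.

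*Part 1, upper bound.* Let $\ell=\lceil\sqrt{nh}\rceil$, $c'=c/(1-\ell/n)$ and $h'=2(1-c')$. Since $\ell=o(nh)$, we have $h'\sim h$ and $V(h')\sim V(h)$. Put
$$\Lambda=(1+1/\ell)^{1/2}(\sqrt m+2\sqrt{\log n}),\qquad\pi=\min\{1,ec'\},\qquad\sigma^2=\frac{\Lambda^2}{2\log(\pi/c')} .$$
Then $\Lambda^2\sim m$ and $\pi\sigma^2=\Lambda^2V(h')$.

Let $\tilde\theta$ be the mean of a uniformly random set $\mathcal J$ of $\ell$ records, and let $\operatorname{clip}$ be the projection onto the ball of radius $\Lambda$ about the origin. With independent $\xi\sim\operatorname{Bernoulli}(\pi)$ and $Z\sim N(0,\mathbf I)$, release
$$\hat\theta=\tilde\theta+\frac1n\Bigl\{\sum_i\operatorname{clip}(X_i-\tilde\theta)+\sigma\xi Z\Bigr\}.$$
Suppose record $i$ is replaced. Given $\mathcal J$ with $i\notin\mathcal J$, and given $\xi=1$, the two outputs are Gaussian with affinity at least $\exp\{-(2\Lambda)^2/(8\sigma^2)\}=c'/\pi$. This event has probability $(1-\ell/n)\pi$. By joint concavity, the overall affinity is at least $c$.

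The difference $\hat\theta-\bar X$ is translation invariant and hence independent of $\bar X$. Each $X_i-\tilde\theta$ is, given $\mathcal J$, a centered isotropic Gaussian vector with coordinate variance at most $1+1/\ell$. Gaussian concentration gives $\mathbf E(\|X_i-\tilde\theta\|-\Lambda)_+^2\le4/n^2$. The total clipping error thus has second moment at most $4$, and
$$\mathbf E\|\hat\theta-\theta\|^2\le\frac mn+\frac{m\Lambda^2V(h')+4}{n^2}=\frac mn+(1+o(1))V(h)\frac{m^2}{n^2}.$$

For the lower bound we pass to a subsequence on which $h\to h_0\in[0,2)$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by its reflection $2\theta-X_i$.

*Part 1, lower bound when $h_0=0$.* Reflection preserves the law of $X$ and changes the sign of $s_i=X_i-\theta$. Hence $\mathbf E[s_i\phi_y(X)\phi_y(X^{(i)})]=0$, and
$$B=\sum_is_i\otimes\{\phi(X)-\phi(X^{(i)})\}$$
is admissible. Lemma 6.2 with $z=\sqrt{nm}$ gives $\mathbf E\|B\|^2\le nmh(1+\sqrt\rho)^2$. The same symmetry gives
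$$\mathbf E\langle S\otimes\phi,B\rangle=\sum_i\mathbf E\bigl[\|s_i\|^2\{1-\langle\phi(X),\phi(X^{(i)})\rangle\}\bigr]\le nmq .$$
By Lemma 6.1(b) and (11),
$$R\ge\frac mn+\frac{c^2m}{nh(1+\sqrt\rho)^2}.$$
This suffices, since $\rho\to\infty$, $c\to1$ and $V(h)\sim1/h$.

*Part 1, lower bound when $h_0>0$.* Let $\Gamma$ be the infimum of $\mathbf E_\theta\|Y-\sum_iX_i\|^2$ over $\mathbb R^m$-valued $h$-HDP mechanisms. By translation it does not depend on $\theta$. Under the prior $N(0,\eta^{-1}\mathbf I)$ the posterior mean is $\sum_iX_i/(n+\eta)$. The Bayes risk of any $h$-HDP estimator is therefore at least $m/(n+\eta)+\Gamma/(n+\eta)^2$. Letting $\eta\to0$ gives $R\ge m/n+\Gamma/n^2$. It remains to prove $\liminf\Gamma/m^2\ge V(h_0)$.

Take $\theta=0$, put $W=Y-\sum_iX_i$, and suppose that $\mathbf E\|W\|^2/m^2\to v<\infty$ along a subsequence. Passing to a further subsequence, $\|W\|/m$ converges in law to some $r$ with $\mathbf Er^2\le v$. Let $J$ be an independent uniform index, and consider the statistic
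$$\Psi(J,X,Y)=\bigl(\|W\|/m,\ \langle W,X_J\rangle/m\bigr).$$
The Vapnik–Chervonenkis bound for half-spaces (Vershynin, 2018, Section 8.3) gives
$$\mathbf E\sup_{\|a\|=1,\ t\in\mathbb R}\Bigl|\frac1n\sum_i\mathbf 1\{\langle a,X_i\rangle\le t\}-\Phi(t)\Bigr|\le C\sqrt{m/n}\to0,$$
where $\Phi$ is the standard normal distribution function. Apply this conditionally on $(X,Y)$, with $a$ the direction of $W$. It follows that $\Psi$ converges in law to $(r,r\zeta)$, where $\zeta\sim N(0,1)$ is independent of $r$.

Now consider a second experiment, in which $Y$ is drawn from $M(X^{(J)})$. There $(J,X^{(J)},Y)$ has the law that $(J,X,Y)$ had in the first experiment. So $\Psi$ now has the law that
$$\bigl(\|W+2X_J\|/m,\ -\langle W+2X_J,X_J\rangle/m\bigr)$$
had in the first. Since $\|X_J\|^2/m\to1$ in probability, the new limit is $(r,-r\zeta-2)$.

Given $(J,X)$, the two output laws have affinity at least $c$. Hence so do the two laws of $\Psi$. The affinity of laws $Q_1,Q_2$ on $\mathbb R^2$ is the infimum of $\frac12(\int f\,dQ_1+\int f^{-1}dQ_2)$ over continuous $f$ bounded away from $0$ and $\infty$. It is therefore upper semicontinuous under weak convergence. Computing the affinity of the two limits gives
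$$1-h_0/2\le\mathbf E\exp\{-1/(2r^2)\},$$
where the integrand is $0$ at $r=0$.

The least concave majorant $H$ of $x\mapsto e^{-1/(2x)}$ equals $2x/e$ on $[0,\frac12]$ and $e^{-1/(2x)}$ on $[\frac12,\infty)$. It is strictly increasing. Jensen's inequality gives $1-h_0/2\le H(v)$, which is the same as $v\ge V(h_0)$. ∎

### 6.7 Proof of Corollary 13

Here $m=d(d+1)/2$, and $C$ denotes absolute constants. When $\Sigma\succeq\frac12\mathbf I$, the Fisher information in a symmetric direction $A$ is $\frac12\operatorname{tr}\{(\Sigma^{-1}A)^2\}\le2\|A\|^2$. By Theorem 6 and $\delta\le\epsilon^2\le1$,
$$\operatorname{tr}I_M(\Sigma)\le2nm\,\mathcal E\le C(nd^2\delta+n^2\epsilon^2).$$

Let $g$ be the centered isotropic Gaussian density on symmetric matrices with coordinate variance $c_0/d$. For a small absolute $c_0$, it gives probability at least $\frac12$ to the event $\|A\|_{\rm op}\le\frac14$. Take $\Sigma=\mathbf I+A$ and
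$$\psi(A)\propto(1-2\|A\|_{\rm op})_+\sqrt{g(A)} .$$
Before normalization, $\psi^2$ integrates to at least $\frac18$, and the cutoff is $2$-Lipschitz. Hence $\int\|\nabla\psi\|^2\le C(1+md)\le Cd^3$. By (10),
$$d^4\le C\alpha^2(nd^2\delta+n^2\epsilon^2+d^3).$$
Put $x=n\alpha\epsilon/d^2$. Since $\delta\le\epsilon/\alpha$ and $\alpha^2\le c_1^2d$, we get $1\le C(x+x^2+c_1^2)$. For sufficiently small $c_1$ this forces $x\ge c_1$. ∎
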